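# Global Convergence of Picard Iteration for Parameter Estimation: The Right Picard Order and a Sharp Limit on Window Length and Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which Picard order makes the gradient-contractive algorithm of Talitckii and Peet converge from every initial guess. Existing theory assumes strong convexity and takes the order large. For equations $y^{(r)}=f(t,y,\theta)$ which are affine in $\theta$, with only $y$ measured, we show that the right order is exactly $r$. Suppose an explicit gain $\kappa$ is less than one and there are enough noisy, irregular samples. Then the algorithm of order $r$ has a unique fixed point, which is $\sqrt N$-consistent and, for small gradient steps, attracts every initial guess at a linear rate. The gain involves only the Lipschitz constant $K$ of the true system, and the least-squares loss may have arbitrarily many local minima. For first-order systems sampled uniformly over a horizon $H$, with windows of length $T$ and continuity penalty $\lambda$, the condition is $KT(1+\lambda HK)<2$. The threshold is sharp: if $\kappa>1$, there is a linear model whose true solution is unstable for every gradient step size. Finally, lower orders never update the parameters, and there is a model with $\kappa=0$ on which all higher orders have a spurious attractor.

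## 1 Introduction

Models of physical and biological processes are often known up to a list of coefficients which enter the vector field linearly. Specifically, suppose that
$$y^{(r)}(t)=f(t,y(t),\theta):=f_0(t,y(t))+F(t,y(t))\theta, \tag{1}$$
and that $\theta$ and the initial state must be recovered from noisy samples of $y(t)\in\mathbb R^d$. For $r=1$, this is any parameter-affine model with measured state. For $r=2$, it is a mechanical system with position-dependent forces and unmeasured velocity.

Although $f$ is affine in $\theta$, the solution is not, and the least-squares loss may have many local minima. Multiple shooting is known to make this loss smoother [3]. Estimators which substitute a reconstructed trajectory into $f$ avoid local minima [4,5], but need a nonparametric reconstruction of each trajectory.

Talitckii and Peet [1,2] proposed a method which needs neither reconstruction nor simulation. It stores a vector $z$ of parameters and initial states, together with a candidate trajectory $\mathbf u$, and iterates
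$$z_{k+1}=\Pi_Z\big[z_k-\alpha\nabla_zL_n(z_k,\mathbf u_k)\big],\qquad \mathbf u_{k+1}=(1-\sigma)\mathbf u_k+\sigma\mathcal P_{z_{k+1}}\mathbf u_k. \tag{2}$$
Here $\mathcal P_z$ is the Picard operator, restarted on windows of length $T$. The loss $L_n$ measures the misfit of $\mathcal P_z^n\mathbf u$ and penalizes its jumps with weight $\lambda$. The convergence theorem in [1, Sec. 6] requires $L_n$ to be strongly convex uniformly in $\mathbf u$ and $n$, and $\mathcal P_z$ to be a contraction for every candidate parameter. Its proof then takes $n$ large, so that the update approximates the true gradient. The experiments in [1], however, use $n=1$ or $n=2$.

This raises a question: can a low Picard order converge globally where the true gradient does not? We show that it can, and that the order which does so is $n=r$. We also find the exact range of $T$ and $\lambda$ in which this is guaranteed. For $r=1$, uniform sampling on $[0,H]$ and at least two windows, the range is
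$$KT(1+\lambda HK)<2, \tag{3}$$
where $K$ is the Lipschitz constant at the *true* parameter. In particular, the penalty has a ceiling which a smaller gradient step cannot raise.

Note that the idea of gaining global convergence by omitting part of a gradient is classical. It underlies Landau's output-error identifier and its positive real condition [6,7], passivity-based recursive schemes for nonlinear plants [8], and the GLMtron [9]. Our error equation (Lem. 5) is the Picard analogue of Landau's. For general fixed-point problems, the update with $n=1$ is known as Jacobian-free or one-step differentiation, for which descent conditions and gradient error bounds are given in [10,11]. Dandapanthula and Ramdas [12] prove convergence of such updates for linear and single-index equilibrium models with exact forward solves, and show that a second Neumann term can cause stalling. Single-loop methods for linear inverse problems are analyzed in [13].

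In contrast to these results, we treat the coupled iteration (2) itself, for nonlinear dynamics and finite noisy data, and prove matching converses. In Secs. 2 and 3, we define the problem and the gain $\kappa$. In Sec. 4, we give a convergence criterion which replaces convexity by a dissipation inequality, and in Sec. 5 we prove this inequality for the Picard operator. In Sec. 6, we show that $\kappa<1$ gives global convergence (Thm. 8) and that $\kappa>1$ permits instability (Thm. 9). In Sec. 7, we show that no other order has the same guarantee (Thm. 10). Sec. 8 contains examples.

### Notation

We write $|\cdot|$ for Euclidean and induced norms, and $\Pi_Z$ for projection onto $Z$. The interval $[0,H]$, $H=JT$, is divided into windows $\Gamma_j=[(j-1)T,jT)$, the last of which is closed. A function is piecewise continuous (or $C^1$, or smooth) if it extends with this property to each closed window. Its jumps are $[h]_j:=h(jT^-)-h(jT)$ for $1\le j<J$. We define
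$$(\mathcal Ih)(t):=\int_{(j-1)T}^th(s)\,ds\quad(t\in\Gamma_j),\qquad \|h\|_{\rm var}:=\sum_{j=1}^J\Big(|h((j-1)T)|+\int_{\Gamma_j}|\dot h|\Big).$$
For a fixed continuous $m>0$ on $[0,H]$, we set $\langle g,h\rangle:=\int_0^Hg^Th\,m\,dt$, with norm $\|\cdot\|$. For $w\ge0$, we set $\|h\|_w^2:=\langle wh,h\rangle$.

## 2 Formulating the Parameter Estimation Problem

Let $y^*$ solve Eqn. (1) on $[0,H]$ with parameter $\theta^*$. The unknown is $z=(x_1,\dots,x_J,\theta)\in Z:=X^J\times\Theta$, where $X$ and $\Theta$ are compact and convex. Here $x_j=(x_j^1,\dots,x_j^r)$ represents $(y,\dots,y^{(r-1)})$ at the start of $\Gamma_j$. We assume that the true value $z^*$ lies in $Z$.

**Assumption 1.**

a) $f_0$ and $F$ are continuous, and Lipschitz in $y$ uniformly in $t$. The number $M\ge1$ bounds $|F|$, the Lipschitz constant of $F$, and the diameter of $\Theta$. Each $f(t,\cdot,\theta^*)$ is $K$-Lipschitz.

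b) If $F(t,y^*(t))\xi=0$ for all $t$, then $\xi=0$.

c) $\lambda\ge0$, and $\lambda=0$ if $r\ge2$.

A locally Lipschitz model satisfies a) once $y$ is replaced in $f$ by its projection onto a compact convex set containing the true trajectory. Condition b) is identifiability: if it fails, $\theta^*$ and $\theta^*+\xi$ produce the same trajectory.

The data are $y_i=y^*(t_i)+\epsilon_i$ with weights $\omega_i\ge0$, for $i=1,\dots,N$. In [1], $\omega_i=1/N$. We measure their quality by
$$D:=\sup_\Gamma\Big|\sum_{t_i\in\Gamma}\omega_i-\int_\Gamma m\Big|,\qquad \eta:=\sup_\Gamma\Big|\sum_{t_i\in\Gamma}\omega_i\epsilon_i\Big|, \tag{4}$$
where $\Gamma$ ranges over all subintervals of $[0,H]$.

Small $\eta$ does not require small noise. For example, let the $t_i$ be i.i.d. with probability density $m$, and let $\omega_i=1/N$. Suppose that, given the times, the $\epsilon_i$ are independent and centered with $\mathbb E|\epsilon_i|^2\le\varsigma^2$. Then the Dvoretzky–Kiefer–Wolfowitz inequality [14] and Doob's inequality give
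$$\mathbb P(D>\tau)\le2e^{-N\tau^2/2},\qquad \mathbb E\,\eta^2\le16\varsigma^2/N. \tag{5}$$

### 2.1 The Picard Operator and the Algorithm

Let $x^l$ denote the function equal to $x_j^l$ on $\Gamma_j$. For piecewise continuous $\mathbf u=(u^1,\dots,u^r)$, the Picard operator of the first-order form of Eqn. (1) is
$$(\mathcal P_z\mathbf u)^l=x^l+\mathcal Iu^{l+1}\quad(l<r),\qquad(\mathcal P_z\mathbf u)^r=x^r+\mathcal If(\cdot,u^1,\theta).$$
For large $\Lambda$, every $\mathcal P_z$ is a $\frac12$-contraction in the norm $\|\mathbf u\|_*:=\sup_te^{-\Lambda t}|\mathbf u(t)|$. Its fixed point $\phi(z)$ is the piecewise solution, which is Lipschitz in $z$. We write $\mathbf u^*:=\phi(z^*)$.

Alg. 4 of [1] (Alg. 3 when $J=1$) is the iteration (2) with $\alpha>0$, $\sigma\in(0,1]$ and
$$L_n(z,\mathbf u):=\frac12\sum_i\omega_i\big|y_i-(\mathcal P_z^n\mathbf u)^1(t_i)\big|^2+\lambda\sum_{j<J}\big|[\mathcal P_z^n\mathbf u]_j\big|^2 .$$
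Its fixed points do not depend on $\alpha$ or $\sigma$. They are the pairs satisfying
$$\hat{\mathbf u}=\phi(\hat z),\qquad(z-\hat z)^T\nabla_zL_n(\hat z,\hat{\mathbf u})\ge0\quad\forall z\in Z. \tag{6}$$

## 3 The Algorithm of Order $r$ and its Gain

In this section, we compute the gradient for $n=r$ and define the quantity which decides convergence. Substitution shows that the output of $\mathcal P_z^r$ is affine in $z$:
$$(\mathcal P_z^r\mathbf u)^1=R(\mathbf u)z+\mathcal I^rf_0(\cdot,u^1),\qquad R(\mathbf u)z:=\sum_{l=1}^r\mathcal I^{l-1}x^l+\mathcal I^r\big[F(\cdot,u^1)\theta\big]. \tag{7}$$
If $R(\mathbf u^*)\xi=0$, then differentiating $r$ times and using Assumption 1b) shows that the parameter part $\xi_\theta$ vanishes, and hence $\xi=0$. Therefore
$$\gamma:=\min_{|\xi|=1}\|R(\mathbf u^*)\xi\|>0 .$$

Define $B(g,h):=\langle g,h\rangle+2\lambda\sum_{j<J}[g]_j^T[h]_j$. Let $B_N$ be the same form with $\sum_i\omega_ig(t_i)^Th(t_i)$ in place of $\langle g,h\rangle$. Since $y^*$ has no jumps,
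$$\xi^T\nabla_zL_n(z,\mathbf u)=B_N\big(h,(\mathcal P_z^n\mathbf u)^1-y^*\big)-\sum_i\omega_ih(t_i)^T\epsilon_i, \tag{8}$$
where $h$ is the derivative of $(\mathcal P_z^n\mathbf u)^1$ with respect to $z$ in the direction $\xi$. For $n=r$, we have $h=R(\mathbf u)\xi$. By Lem. 13 (Appendix A), piecewise $C^1$ functions satisfy
$$|B_N(g,h)-B(g,h)|\le D\|g\|_{\rm var}\|h\|_{\rm var},\qquad\Big|\sum_i\omega_ih(t_i)^T\epsilon_i\Big|\le\eta\|h\|_{\rm var}. \tag{9}$$

**Definition 2.** The *gain* is the following supremum over scalar functions:
$$\kappa=\kappa(K):=\sup_{\|h\|=1}\Big\{K\langle h,\mathcal I^rh\rangle+\frac{\lambda K^2}{2}\sum_{j<J}\Big(\int_{\Gamma_j}h\,dt\Big)^2\Big\}.$$

The gain is continuous in $K$ and does not depend on $Z$ or $F$. To evaluate it, we use the inequality behind Schur's test: for $\psi>0$,
$$2a(t)b(s)\le a(t)^2\frac{\psi(s)}{\psi(t)}+b(s)^2\frac{\psi(t)}{\psi(s)} . \tag{10}$$
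It implies that a positive eigenfunction of a symmetric nonnegative kernel maximizes the Rayleigh quotient.

**Proposition 3.**

a) If $r=1$ and $m=1/H$, then $\kappa=\frac12KT(1+\lambda HK)$ for $J\ge2$, and $\kappa=\frac12KT$ for $J=1$.

b) If $r=2$ and $m$ is constant, then $\kappa=KT^2/(4\mu^2)$, where $\mu\approx1.1997$ solves $\mu\tanh\mu=1$.

c) If $\lambda=0$ and $m(t)=e^{-2\rho t}$ with $\rho>0$ and $\rho^r\ge K$, then $\kappa<1$ for every $T$.

**Proof.** For a), we have $\langle h,\mathcal Ih\rangle=\frac1{2H}\sum_j(\int_{\Gamma_j}h)^2$. Moreover, $(\int_{\Gamma_j}h)^2\le T\int_{\Gamma_j}h^2$, with equality for constants.

For b), the symmetrized kernel of $\mathcal I^2$ on $[0,T]$ is $|t-s|/2$. Apply it to $\psi(t)=\cosh(\mu(2t/T-1))$. The result and $T^2\psi/(4\mu^2)$ both have second derivative $\psi$, and both are symmetric about $T/2$. Their values at $T$ are $T^2\sinh\mu/(4\mu)$ and $T^2\cosh\mu/(4\mu^2)$, which agree. Hence $\psi$ is a positive eigenfunction with eigenvalue $T^2/(4\mu^2)$.

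For c), the substitution $h\mapsto e^{-\rho t}h$ turns $\mathcal I$ into convolution with $e^{-\rho t}$ on each window. Young's inequality gives $\|\mathcal I\|\le(1-e^{-\rho T})/\rho<1/\rho$. $\blacksquare$

## 4 Dissipative Gradient-Contractive Algorithms

In this section, we give a convergence criterion for any iteration of the form (2). It compares the iterates with one fixed point, and requires neither convexity of the loss nor contractivity of the iteration.

**Theorem 4.** Let $(\hat z,\hat{\mathbf u})$ satisfy (6). Write $\delta=z-\hat z$ and $G=\nabla_zL_n(z,\mathbf u)-\nabla_zL_n(\hat z,\hat{\mathbf u})$. Let $S(z,\mathbf u)\ge0$, $E^2:=|\delta|^2+S(z,\mathbf u)$, and $0<c_1\le1\le C_1$. Suppose that for all $z,z'\in Z$ and all $\mathbf u$, with $\Delta=z'-z$ and $\mathbf u'=(1-\sigma)\mathbf u+\sigma\mathcal P_{z'}\mathbf u$,

1. $|G|\le C_1E$;
2. $S(z',\mathbf u')-S(z,\mathbf u)\le\sigma(\delta^TG-c_1E^2)+C_1(E|\Delta|+|\Delta|^2)$.

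If $\alpha\le c_1\sigma^2/(8C_1^2)$, then $V:=|\delta|^2/(2\alpha)+S/\sigma$ satisfies $V_{k+1}\le(1-c_1\alpha)V_k$ along (2).

**Proof.** Let $(z',\mathbf u')$ be the successor of $(z,\mathbf u)$. The projection satisfies $(\Delta+\alpha\nabla_zL_n(z,\mathbf u))^T(z'-\hat z)\le0$. Together with (6), this gives $(\Delta+\alpha G)^T(\delta+\Delta)\le0$, and hence
$$\frac{|\delta+\Delta|^2-|\delta|^2}{2\alpha}\le-\delta^TG+|G||\Delta|-\frac{|\Delta|^2}{2\alpha}.$$
We add Condition 2 divided by $\sigma$. Since $C_1/\sigma\le1/(4\alpha)$,
$$V_{k+1}-V_k\le-c_1E^2+\frac{2C_1}{\sigma}E|\Delta|-\frac{|\Delta|^2}{4\alpha}\le\Big(\frac{4\alpha C_1^2}{\sigma^2}-c_1\Big)E^2\le-\frac{c_1}2E^2 .$$
Finally, $2\alpha\le\sigma$ implies $E^2\ge2\alpha V_k$. $\blacksquare$

## 5 Dissipativity of the Picard Operator

In this section, we construct the function $S$ for $n=r$. We suppose that $\kappa<1$ and fix $K'>K$ with $\kappa(K')<1$.

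Here and in Subsec. 6.1, $C\ge1$ denotes a constant which may change from line to line. It is always bounded by a polynomial in $M$ and $1/\gamma$ whose coefficients depend only on $r,T,J,m,\lambda,K$.

### 5.1 The Error Equation

We call $(\bar z,\bar{\mathbf u})$ a *reference pair* if $\bar z\in Z$, $\bar{\mathbf u}=\phi(\bar z)$, and each $f(t,\cdot,\bar\theta)$ is $K'$-Lipschitz. Given such a pair, $z\in Z$ and any $\mathbf u$, define
$$\delta:=z-\bar z,\qquad e:=u^1-\bar u^1,\qquad p:=(\mathcal P_z^r\mathbf u)^1-\bar u^1 .$$

**Lemma 5.**

a) $\|R(\mathbf u)\xi\|_{\rm var}\le C|\xi|$, and $\|(R(\mathbf u)-R(\tilde{\mathbf u}))\xi\|_{\rm var}\le C|\xi_\theta|\,\|u^1-\tilde u^1\|$.

b) $p=R(\mathbf u)\delta+v$, where $|v|\le K'\mathcal I^r|e|$ pointwise. Moreover, $\|p\|_{\rm var}\le C(|\delta|+\|e\|)$.

c) There is $C$ such that $\|\bar u^1-y^*\|\le1/C$ implies $|\delta|\le C(\|p\|+\|e\|)$.

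**Proof.** By Cauchy–Schwarz, $\|\mathcal I^rh\|_{\rm var}\le C\|h\|$. This gives a).

Subtracting $\bar u^1=(\mathcal P_{\bar z}^r\bar{\mathbf u})^1$ from Eqn. (7) gives b), with
$$v=\mathcal I^r\big[f(\cdot,u^1,\bar\theta)-f(\cdot,\bar u^1,\bar\theta)\big].$$

For c), we use a), b) and $|\delta_\theta|\le M$ to obtain
$$\gamma|\delta|\le\|R(\mathbf u^*)\delta\|\le\|p-v\|+CM\|e\|+C|\delta|\,\|\bar u^1-y^*\| .$$
Here $\|v\|\le C\|e\|$, and the last term is at most $\gamma|\delta|/2$ when $\|\bar u^1-y^*\|$ is small. $\blacksquare$

The essential point is that $v$ involves the vector field only at $\bar\theta$. The bound on $v$ is therefore unaffected by how unstable the current model is.

### 5.2 A Storage Function

The gain bounds a quadratic form in one function, whereas the algorithm couples two functions, $p$ and $e$. The next lemma separates them. It is an explicit version, for nonnegative kernels, of Ando's characterization of the numerical radius [15].

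**Lemma 6.** Let $c_0:=(1-\kappa(K'))/4$. There is a function $w$ with $c_0\le w\le1$ such that, for all reference pairs and all $z,\mathbf u$,
$$B(R(\mathbf u)\delta,p)\ge\|p\|_w^2-\|e\|_w^2+c_0\big(\|p\|^2+\|e\|^2\big).$$

**Proof.** Let $W:=K'\mathcal I^r$, with adjoint $W^*$ for $\langle\cdot,\cdot\rangle$. Define $Qh:=\frac{\lambda K'^2}{2m}\int_{\Gamma_j}h$ on $\Gamma_j$ for $j<J$, and $Qh:=0$ on $\Gamma_J$. The operator $\mathcal N:=\frac12(W+W^*)+Q$ is self-adjoint and has a bounded nonnegative kernel. Hence its norm is $\kappa(K')$.

Let $\kappa':=1-2c_0>\kappa(K')$ and $\psi:=\sum_{k\ge0}(\mathcal N/\kappa')^k1$. Then $\psi=1+\mathcal N\psi/\kappa'$. Thus $\psi$ is bounded, $\psi\ge1$, and $\mathcal N\psi\le\kappa'\psi$. Define
$$q:=\frac{\frac12W^*\psi+Q\psi}{\psi}\ge0,\qquad\text{so that}\qquad0\le\frac{W\psi}{2\psi}\le\kappa'-q .$$
With $a=|p|$ and $b=|e|$, we integrate (10) against the kernels of $W$ and $Q$ (using $b$ twice for $Q$). This gives
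$$\langle a,Wb\rangle+\langle b,Qb\rangle\le\langle\kappa'-q,a^2\rangle+\langle q,b^2\rangle .$$

Next, $2\lambda([p]_j-[v]_j)^T[p]_j\ge-\frac\lambda2|[v]_j|^2$. If $\lambda>0$, then $r=1$ and $|[v]_j|\le K'\int_{\Gamma_j}b$. Therefore, by Lem. 5b),
$$B(R(\mathbf u)\delta,p)=B(p-v,p)\ge\|p\|^2-\langle a,Wb\rangle-\langle b,Qb\rangle\ge\langle2c_0+q,a^2\rangle-\langle q,b^2\rangle .$$
The result follows with $w:=q+c_0$. $\blacksquare$

For $r\ge2$, a change in $\theta$ needs $r$ Picard steps to reach the output. To account for this delay, define
$$e_l(z,\mathbf u):=(\mathcal P_z^{l-1}\mathbf u)^1-\bar u^1,\qquad S(z,\mathbf u):=\sum_{l=1}^r\Big(\|e_l\|_w^2+\frac{lc_0}{2r}\|e_l\|^2\Big).$$
Thus $e_1=e$ and $e_{r+1}=p$.

**Lemma 7.** Suppose the reference pair satisfies the condition of Lem. 5c). With $E$, $\Delta$ and $\mathbf u'$ as in Thm. 4,
$$S(z',\mathbf u')-S(z,\mathbf u)\le\sigma\big(B(R(\mathbf u)\delta,p)-E^2/C\big)+C\big(E|\Delta|+|\Delta|^2\big).$$

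**Proof.** For $l\le r$, the function $(\mathcal P_z^{l-1}\mathbf u)^1=\sum_{i<l}\mathcal I^{i-1}x^i+\mathcal I^{l-1}u^l$ is affine in $\mathbf u$. Hence
$$e_l(z',\mathbf u')=(1-\sigma)e_l(z',\mathbf u)+\sigma e_{l+1}(z',\mathbf u).$$
For $l\le r+1$, we have $\|e_l(z',\mathbf u)-e_l(z,\mathbf u)\|\le C|\Delta|$ and $\|e_l(z,\mathbf u)\|\le CE$. Using convexity of squared norms and telescoping in $l$, we find that $S(z',\mathbf u')-S(z,\mathbf u)$ is at most
$$\sigma\Big(\|p\|_w^2-\|e\|_w^2+\frac{c_0}2\|p\|^2-\frac{c_0}{2r}\sum_{l=1}^r\|e_l\|^2\Big)+C\big(E|\Delta|+|\Delta|^2\big).$$
By Lem. 6, the first parenthesis is at most
$$B(R(\mathbf u)\delta,p)-\frac{c_0}2\|p\|^2-\frac{c_0}{2r}\sum_{l=1}^r\|e_l\|^2 .$$
Finally, Lem. 5c) gives $E^2\le C(\|p\|^2+\sum_{l\le r}\|e_l\|^2)$. $\blacksquare$

## 6 Conditions for Global Convergence

In this section, we combine Secs. 4 and 5 to prove global convergence when $\kappa<1$. We then show that this threshold cannot be raised.

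### 6.1 Convergence Below the Threshold

**Theorem 8.** Suppose Assumption 1 holds, $n=r$ and $\kappa<1$. There is a constant $C$, polynomial in $M$ and $1/\gamma$ as in Sec. 5, such that the following hold whenever $D+\eta\le1/C$.

a) The iteration (2) has exactly one fixed point $(\hat z,\hat{\mathbf u})$, and
$$|\hat z-z^*|+\|\hat u^1-y^*\|_\infty\le C\eta .$$

b) For all $\sigma\in(0,1]$, $0<\alpha\le\sigma^2/C$, $z_0\in Z$ and piecewise continuous $\mathbf u_0$, we have $\mathbf u_k\to\hat{\mathbf u}$ uniformly and
$$|z_k-\hat z|^2\le C(1-\alpha/C)^k\big(|z_0-\hat z|^2+\|\mathbf u_0-\hat{\mathbf u}\|_\infty^2\big).$$

**Proof.** We first locate a fixed point near the truth, and then use it as the reference pair.

**Existence and accuracy of a fixed point.** The map $z\mapsto\Pi_Z[z-\nabla_zL_r(z,\phi(z))]$ is continuous on $Z$. By Brouwer's theorem, some $(\hat z,\hat{\mathbf u})$ satisfies (6).

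Take $(z^*,\mathbf u^*)$ as the reference pair and $(z,\mathbf u)=(\hat z,\hat{\mathbf u})$. Then $p=e=\hat u^1-y^*$, and Lem. 5 gives $|\delta|+\|e\|_{\rm var}\le C\|e\|$. By (6), (8), (9) and Lem. 6,
$$0\ge\delta^T\nabla_zL_r(\hat z,\hat{\mathbf u})\ge(2c_0-CD)\|e\|^2-C\eta\|e\| .$$
For small $D$, it follows that
$$|\hat z-z^*|+\|\hat u^1-y^*\|_{\rm var}\le C\eta . \tag{11}$$

**Global convergence.** Each $f(t,\cdot,\hat\theta)$ is Lipschitz with constant $K+M|\hat\theta-\theta^*|$. By (11), for small $\eta$, the pair $(\hat z,\hat{\mathbf u})$ is therefore a reference pair satisfying the condition of Lem. 5c). We now define $\delta,e,p,S$ relative to this pair.

With $h:=(R(\mathbf u)-R(\hat{\mathbf u}))\xi$, Eqn. (8) gives
$$\xi^TG=B_N(R(\mathbf u)\xi,p)+B_N(h,\hat u^1-y^*)-\sum_i\omega_ih(t_i)^T\epsilon_i .$$
By Lem. 5a), $\|h\|_{\rm var}\le C|\xi|\,\|e\|$. Since $B$ is bounded in the norm $\|\cdot\|_{\rm var}$, Eqns. (9) and (11) imply
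$$\big|\xi^TG-B(R(\mathbf u)\xi,p)\big|\le C(D+\eta)|\xi|E .$$
This gives Condition 1 of Thm. 4. Taking $\xi=\delta$ and using Lem. 7 gives Condition 2 once $D+\eta$ is small. The estimate in b) then follows from $|\delta_k|^2\le2\alpha V_k$ and $2\alpha V_0\le E_0^2$.

**Convergence of the trajectory.** Since $V_k\to0$, we have $\|u_k^1-\hat u^1\|\to0$. Hence $(\mathcal P_{z_{k+1}}\mathbf u_k)^r\to\hat u^r$ uniformly, and so $u_k^r\to\hat u^r$ uniformly. The same argument applies in turn to $u_k^{r-1},\dots,u_k^1$. Since every initial pair converges to $(\hat z,\hat{\mathbf u})$, there is no other fixed point. $\blacksquare$

**Remark 1.** For noise-free data, $\hat z=z^*$ exactly. For the random data in (5), $|\hat z-z^*|=O_P(N^{-1/2})$, although $\hat z$ need not be the least-squares estimate. The numbers of samples and iterations required are polynomial in the diameter of $\Theta$, even though the sensitivity of the solution map may be exponential in it.

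### 6.2 Instability Above the Threshold

**Theorem 9.** Let $r,T,J,m,\lambda,K$ satisfy Assumption 1c) and $\kappa>1$. Let $n=r$ and $\sigma\in(0,1]$. There is a smooth $b\not\equiv0$ such that the scalar model
$$y^{(r)}=Ky+\theta\,b(t),\qquad z^*=0,\qquad Z=[-1,1]^{rJ+1},$$
has the following property. For all noise-free data with $D$ sufficiently small, the fixed point $(z^*,\mathbf u^*)$ of (2) is unstable for every $\alpha>0$.

This model satisfies Assumption 1, and its least-squares problem is a convex quadratic.

**Proof.** We derive a characteristic equation, choose the shape of $b$, and then choose its amplitude.

**The characteristic equation.** We have $\mathcal P_z\mathbf u=\mathcal A\mathbf u+\mathcal Bz$, where $\mathcal A$ is a Volterra operator and so has spectral radius zero. Hence
$$U(\zeta):=\sigma\big(1-\zeta^{-1}(1-\sigma+\sigma\mathcal A)\big)^{-1}\mathcal B$$
is a continuous function of $1/\zeta\in[-1,1]$, and $U(1)=\phi$. Define the matrix $\mathcal M(\zeta)$ by $\mathcal M(\zeta)z=\nabla_zL_r(z,\mathbf u)$ at $\mathbf u=U(\zeta)z$, and let
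$$\chi(\zeta):=\det\Big(I+\frac{\alpha}{\zeta-1}\mathcal M(\zeta)\Big).$$
If $\chi(\zeta)=0$ and $z$ is a corresponding null vector, then $\zeta^k(z,U(\zeta)z)$ solves (2) for as long as $\zeta^kz\in Z$. A real root with $|\zeta|>1$ therefore implies instability. Since $\chi\to1$ as $|\zeta|\to\infty$, it suffices to find a real $\zeta$ with $|\zeta|>1$ and $\chi(\zeta)<0$.

Let $\nu(\zeta)$ be the $\theta\theta$ entry of $\mathcal M(\zeta)$, computed with $B$ in place of $B_N$. By (9), this replacement changes $\mathcal M$ by $O(D)$, uniformly in $\zeta$.

**The shape of $b$.** Choose $h_0$ with $\|h_0\|=1$ for which the expression in Def. 2 has a value $\kappa_0>1$. Approximate $h_0$ in $L^2$ by a piecewise smooth $h$ which vanishes near the left end of each window and satisfies $h(jT^-)=\frac K2\int_{\Gamma_j}h_0$. Put $b:=h^{(r)}-Kh$.

For $x=0$ and $\theta=1$, the output of $\phi(z)$ is $h$, and $Rz=h-K\mathcal I^rh$. Therefore
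$$\nu(1)=\|h\|^2-K\langle h,\mathcal I^rh\rangle+2\lambda\sum_{j<J}\Big(h(jT^-)-K\int_{\Gamma_j}h\Big)h(jT^-).$$
As $h\to h_0$, this tends to $1-\kappa_0<0$.

Both $\nu(1)$ and $\nu(\infty)$ are continuous quadratic forms in $b\in L^1$. The second is not identically zero. Indeed, let $b\ne0$ be supported in a short interval ending at $H$. Then $\nu(\infty)=\|\mathcal I^rb\|^2>0$ if $r\ge2$, and $\nu(\infty)=\|\mathcal Ib\|^2+\sigma K\langle\mathcal Ib,\mathcal I^2b\rangle>0$ if $r=1$. After a small perturbation, we may thus assume that $b$ is smooth, $\nu(1)<0$ and $\nu(\infty)\ne0$.

**The amplitude of $b$.** Keep $\mathcal M$ and $\nu$ as defined for this $b$, and use $b/\sqrt\varepsilon$ in the model. This multiplies the last row and column of $\mathcal M$ by $\varepsilon^{-1/2}$. With $\beta:=\alpha/\varepsilon$ and $\zeta=1+\beta s$, the new characteristic function is
$$\chi(\zeta)=\det\big(I+s^{-1}\operatorname{diag}(\varepsilon,\dots,\varepsilon,1)\mathcal M(\zeta)\big)=1+\frac{\nu(\zeta)}s+O(\varepsilon+D).$$
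For fixed $s\ne0$, the error is uniform in $|\zeta|\ge1$.

Let $s_1:=-\nu(\infty)/4$. There is $\beta_1$ such that, for $\beta\ge\beta_1$, the point $\zeta=1+\beta s_1$ satisfies $|\zeta|>1$ and $\nu(\zeta)/s_1\le-2$. Next, choose $s_2>0$ so small that $\nu\le-2s_2$ on $[1,1+\beta_1s_2]$. For $\beta<\beta_1$, the point $\zeta=1+\beta s_2$ then satisfies $\zeta>1$ and $\nu(\zeta)/s_2\le-2$.

Only two values of $s$ occur. Hence, for small $\varepsilon$ and $D$, we have $\chi(\zeta)<0$ at the chosen point for every $\alpha>0$. $\blacksquare$

## 7 The Effect of the Picard Order

In this section, we show that Thm. 8 holds for no other order. For $n<r$, the loss $L_n$ does not depend on $\theta$, so the parameters are never updated. For $n>r$, the gradient contains derivatives of the current model with respect to $y$, and these can point it away from the truth.

**Theorem 10.** Let $J=1$, and let $r,T,m$ be arbitrary. There are a smooth scalar model satisfying Assumption 1 with $K=0$, and a pair $(\tilde z,\tilde{\mathbf u})$ with $\tilde\theta\ne\theta^*$, having the following property. For all noise-free data with $D$ sufficiently small, $(\tilde z,\tilde{\mathbf u})$ is an asymptotically stable fixed point of (2) for every $n>r$, $\alpha>0$ and $\sigma\in(0,1]$.

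Since $\kappa=0$, Thm. 8 applies to the same model and, for small $D$, to the same data.

**Proof.** We construct a wrong trajectory at a vertex of $Z$ and show that the update pushes toward that vertex.

**The model.** For a function $g$, let
$$\Psi(s):=\int_s^T\frac{(t-s)^{r-1}}{(r-1)!}\,g(t)m(t)\,dt .$$
Let $g=1/2$ on $[0,T/2)$, and let $g$ be a small negative constant on $[T/2,T]$. Then $\langle g,g-1\rangle<0$ and $\Psi(T/2)<0$. Both inequalities persist under small $L^2$ perturbations. We may therefore take $g$ smooth and equal to $1$ near $0$ and near $T/2$.

Choose $\beta>0$ and an interval around $T/2$ on which $g=1$ and $\Psi\le-2\beta$. Let $A\ge0$ be smooth and supported in this interval, with $\beta\int A>|\langle g,1\rangle|+1$. Define $f_0=0$ and
$$F(t,y):=g^{(r)}(t)+A(t)\sin\big(y-g(t)\big).$$
Take $X=[-1,1]\times\{0\}^{r-1}$, $\Theta=[-1,1]$ and $z^*=0$. Then $y^*=0$ and $K=0$. Assumption 1b) holds because $F(t,0)=-A(t)\sin1$ wherever $A>0$.

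Let $\tilde z$ be the vertex $x^1=\theta=1$, and let $\tilde{\mathbf u}:=\phi(\tilde z)$. Then $\tilde u^1=g$.

**The gradient.** Let $a_n$ and $b_n$ be the derivatives of $(\mathcal P_z^n\tilde{\mathbf u})^1$ with respect to $x^1$ and $\theta$ at $\tilde z$. Then $a_0=0$, $a_n=1$ for $1\le n<r$, and $b_n=0$ for $n<r$. For $n\ge r$, Eqn. (7) gives
$$a_n=1+\mathcal I^r(Aa_{n-r}),\qquad b_n=g-1+\mathcal I^r(Ab_{n-r}).$$
Since $A\ge0$, we have $a_n\ge1$ for $n\ge1$. Since $A(g-1)=0$, we have $b_n=g-1$ for $n\ge r$. Hence, at $(\tilde z,\tilde{\mathbf u})$ and for $n>r$,
$$\partial_\theta L_n=\sum_i\omega_ig(t_i)\big(g(t_i)-1\big),\qquad\partial_{x^1}L_n=\sum_i\omega_ig(t_i)+\int_0^T\Psi_NAa_{n-r}\,ds,$$
where $\Psi_N(s):=\sum_{t_i>s}\omega_ig(t_i)(t_i-s)^{r-1}/(r-1)!$.

The proof of Lem. 13, applied on $(s,T]$, gives $\Psi_N=\Psi+O(D)$ uniformly. For small $D$, we therefore have $\Psi_N\le-\beta$ on the support of $A$. Thus
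$$\partial_\theta L_n=\langle g,g-1\rangle+O(D)<0,\qquad\partial_{x^1}L_n\le\langle g,1\rangle+O(D)-\beta\int A<0,$$
where the $O(D)$ terms do not depend on $n$.

**Stability.** Fix $n$, $\alpha$ and $\sigma$. Both partial derivatives stay below a negative constant near $(\tilde z,\tilde{\mathbf u})$. If $|z_k-\tilde z|$ and $\|\mathbf u_k-\tilde{\mathbf u}\|_*$ are small enough, the projection therefore returns $z_{k+1}=\tilde z$. Then $\|\mathbf u_{k+1}-\tilde{\mathbf u}\|_*\le(1-\sigma/2)\|\mathbf u_k-\tilde{\mathbf u}\|_*$, and the result follows by induction. $\blacksquare$

This construction uses a large Lipschitz constant at a wrong parameter, which the contraction hypothesis of [1] excludes. Under that hypothesis, and for a small penalty, convexity can be dropped at every order.

**Proposition 11.** Suppose Assumption 1 holds, $r=1$, and $m$ is constant. Suppose that $\partial_yf_0$ and $\partial_yF$ are continuous and Lipschitz in $y$ uniformly in $t$, and that $T|\partial_yf|\le1$ for all $\theta\in\Theta$. For each $n\ge1$ and $\sigma\in(0,1]$ there is $C$ such that, if $D+\eta+\lambda+\alpha\le1/C$, every initial pair satisfies
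$$|z_k-z^*|^2\le C(1-\alpha/C)^k\big(|z_0-z^*|^2+\|\mathbf u_0-\mathbf u^*\|_\infty^2\big)+C\eta^2 .$$

**Proof.** See Appendix B. $\blacksquare$

## 8 Examples

We now illustrate the results on four problems, each of which is treated analytically.

### 8.1 Frequency Estimation and the Effect of Local Minima

Consider $\dot y=i\theta y$ in $\mathbb C\cong\mathbb R^2$ with known $y(0)=1$, saturated outside $|y|\le2$. Take $J=1$ and $m=1/T$. The limiting noise-free least-squares loss is
$$1-\frac{\sin((\theta-\theta^*)T)}{(\theta-\theta^*)T}.$$
Its number of strict local minima grows linearly with the length of $\Theta$. However, $K=|\theta^*|$. If $|\theta^*|T<2$, Thm. 8 shows that the algorithm with $n=1$ passes all of these minima, however large $\Theta$ is.

### 8.2 The Van der Pol Oscillator and the Effect of the Penalty

The Van der Pol experiment in [1] uses $n=1$, $K\approx4$, $T=0.25$, $H=10$ and $\lambda\ge1$. For these values, condition (3) reads $\lambda<1/40$. By Thm. 9, each penalty used in that experiment is unstable, for every $\alpha$, on some linear model with the same $K$. This does not imply failure on the oscillator itself. It shows that a Lipschitz bound alone cannot justify that tuning.

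### 8.3 The Pendulum and the Effect of Unmeasured States

Consider $\ddot y=-\theta_1\sin y+\theta_2\tau(t)$ with known torque $\tau$ and only the angle measured. Here $K=|\theta_1^*|$ and the right order is $n=2$. By Prop. 3b), under uniform sampling the condition $\kappa<1$ reads $T\sqrt{|\theta_1^*|}<2\mu\approx2.399$. By Prop. 3c), exponentially decreasing weights $\omega_i$ remove this restriction, at the cost of constants which deteriorate with $T$.

### 8.4 Multiple Experiments and the Effect of Sparse Data

Finally, Lem. 6 also applies when each experiment yields a single measurement, so that no trajectory can be smoothed. Let $J=1$ and $\int m=1$.

Consider i.i.d. experiments with a common $\theta^*$. Each has its own known initial state and known $f_0,F$, satisfying Assumption 1a) with common $K$ and $M$. Experiment $k$ is measured once, at an independent time $t_k\sim m$. Given the experiment and the time, the noise is centered with second moment at most $\varsigma^2$. In place of Assumption 1b), suppose that $\mathbb E\|\mathcal I^r[F(\cdot,y^*)\xi]\|^2\ge\gamma^2|\xi|^2$ for some $\gamma>0$ and all $\xi$.

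Let $\mathbf u_k$ be the solution of experiment $k$ at $\theta_k$. Let $g_k$ be the gradient of $\frac12|y_k-(\mathcal P^r_z\mathbf u_k)^1(t_k)|^2$ with respect to $\theta$ at $\theta_k$.

**Proposition 12.** If $\kappa<1$, there are $c,C>0$ such that, for every $\theta_1\in\Theta$, the iteration $\theta_{k+1}=\Pi_\Theta[\theta_k-g_k/(c(k+1))]$ satisfies $\mathbb E|\theta_k-\theta^*|^2\le C(1+\varsigma^2)/k$ for $k\ge2$.

**Proof.** In each experiment, take the truth as the reference pair, so that $p=e$. Lem. 6 gives $\langle R(\mathbf u_k)\delta,e\rangle\ge2c_0\|e\|^2$. Hence $\|e\|\le C|\delta|\le CM$, and $\mathbb E|g_k|^2\le C(1+\varsigma^2)$.

The proof of Lem. 5c) gives $\|R(\mathbf u^*)\delta\|\le C\|e\|$. Averaging over the experiment, we obtain $\mathbb E[\delta^Tg_k\mid\theta_k]\ge c|\delta|^2$ for some $c>0$. Thus $a_k:=\mathbb E|\theta_k-\theta^*|^2$ satisfies
$$a_{k+1}\le\Big(1-\frac2{k+1}\Big)a_k+\frac{C(1+\varsigma^2)}{(k+1)^2},$$
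and the bound follows by induction. $\blacksquare$

## 9 Conclusion

In this paper, we have shown that, for parameter-affine equations of order $r$, the gradient-contractive algorithm of Picard order $r$ converges globally without convexity. The condition $\kappa<1$ involves the model only through the Lipschitz constant of the true system. Over the class of models with that constant, neither the threshold nor the order can be changed. We have not treated the boundary case $\kappa=1$, positive penalties when $r\ge2$, or vector fields which depend nonlinearly on the parameters or on unmeasured states.

## A An Auxiliary Lemma

In this appendix, we prove the form of Koksma's inequality used above.

**Lemma 13.** Piecewise $C^1$ functions satisfy Eqn. (9).

**Proof.** Let $\pi$ be a finite scalar or vector measure with $|\pi(\Gamma)|\le\tau$ for every interval $\Gamma$. On a window with left endpoint $a$, write $h(t)=h(a)+\int_a^t\dot h$. By Fubini's theorem,
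$$\int_{\Gamma_j}h^Td\pi=h(a)^T\pi(\Gamma_j)+\int_{\Gamma_j}\dot h(s)^T\pi\big(\Gamma_j\cap(s,\infty)\big)\,ds .$$
Hence $|\int h^Td\pi|\le\tau\|h\|_{\rm var}$. The second inequality is the case where $\pi$ has mass $\omega_i\epsilon_i$ at $t_i$.

For the first, let $\pi$ be the measure with mass $\omega_i$ at $t_i$, minus $m\,dt$. We apply the bound to $g^Th$, for which the product rule gives $\|g^Th\|_{\rm var}\le\|g\|_{\rm var}\|h\|_{\rm var}$. $\blacksquare$

## B Higher Orders on Contractive Windows

In this appendix, we prove Prop. 11. Constants may now depend on the model, $n$ and $\sigma$, but not on $D,\eta,\lambda,\alpha\le1$. We use Lem. 5, whose proof involves neither $\lambda$ nor $\kappa$, with the reference pair $(z^*,\mathbf u^*)$ and $K'=K\le1/T$.

**The gradient at an exact solution.** Let $\mathbf u=\phi(z)$ with $z\ne z^*$, so that $p=e$. Put $h:=R(\mathbf u)\delta=e-v$ and $\mathcal Vg:=\mathcal I[\partial_yf(\cdot,u^1,\theta)g]$. The derivative of $\mathcal P_z^n\mathbf u$ in the direction $\delta$ is
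$$h_n=\sum_{k<n}\mathcal V^kh=(1-\mathcal V^n)h_\infty,\qquad h_\infty:=(1-\mathcal V)^{-1}h .$$
The Volterra operator has norm $\|\mathcal I\|=2T/\pi$ [16], and the Hilbert–Schmidt bound on each window gives $\|\mathcal I^3\|\le T^3/\sqrt{120}$. Thus $\|v\|\le\frac2\pi\|e\|$, $\|\mathcal V\|\le\frac2\pi$, and $\|\mathcal V^n\|<0.1$ for $n\ge3$.

If $\|a-b\|\le\tau\|a\|$ with $\tau<1$, the angle between $a$ and $b$ is at most $\arcsin\tau$. Hence the angles from $h$ to each of $e$, $h_2$ and $h_\infty$ are less than $40^\circ$. For $n\ge3$, the angle between $h_\infty$ and $h_n$ is less than $6^\circ$. The angle between $e$ and $h_n$ is therefore less than $86^\circ$ for every $n\ge1$.

Furthermore, $\|h_n\|\ge\|e\|/C$, and $\|e\|\ge|\delta|/C$ by Lem. 5c). Since $\|h_n\|_{\rm var}+\|e\|_{\rm var}\le C|\delta|$, Eqns. (8) and (9) give, for small $D+\lambda$,
$$\delta^T\nabla_zL_n(z,\phi(z))\ge|\delta|^2/C-C\eta|\delta|,\qquad|\nabla_zL_n(z,\phi(z))|\le C(|\delta|+\eta).$$

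**Tracking the solution.** By induction on $n$, the Jacobian of $z\mapsto\mathcal P_z^n\mathbf u$ is bounded in $\|\cdot\|_{\rm var}$. Likewise, both it and $\mathcal P_z^n\mathbf u$ are Lipschitz in $\mathbf u$, from $\|\cdot\|_*$ to $\|\cdot\|_{\rm var}$. With $q_k:=\|\mathbf u_k-\phi(z_k)\|_*$, Eqn. (8) then gives
$$|\nabla_zL_n(z_k,\mathbf u_k)-\nabla_zL_n(z_k,\phi(z_k))|\le Cq_k .$$
Hence $|z_{k+1}-z_k|\le C\alpha(|\delta_k|+q_k+\eta)$. The contraction property gives $q_{k+1}\le(1-\sigma/2)q_k+C|z_{k+1}-z_k|$.

For small $\alpha$, nonexpansiveness of $\Pi_Z$ and Young's inequality now yield
$$|\delta_{k+1}|^2\le(1-\alpha/C)|\delta_k|^2+C\alpha(q_k^2+\eta^2),$$
$$q_{k+1}^2\le(1-\sigma/2)q_k^2+C\alpha^2(|\delta_k|^2+q_k^2+\eta^2).$$
Adding these and decreasing $\alpha$ if necessary, we obtain
$$|\delta_{k+1}|^2+q_{k+1}^2\le(1-\alpha/C)(|\delta_k|^2+q_k^2)+C\alpha\eta^2 .$$
Iterating this inequality proves the proposition. $\blacksquare$
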